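\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\mathcal{Q}}
\newcommand{\tasks}{\mathcal{T}}

\title{An Almost-Linear Time Distance Transform Algorithm for Convex--Concave Polynomial Kernels, Cubic Kernels in 3D and Generic Smooth Kernels in 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance transform of a function $I$ on a grid of $N$ points is $D(x)=\min_p I(p)+K(x-p)$. The standard exact algorithms need the kernel $K$ to be a sum of univariate functions. We give an exact deterministic algorithm that needs neither separability nor convexity. On a real RAM, for fixed dimension $d$, degree and $\eps>0$, it computes both the minimum and the maximum transform in \emph{worst-case} time $O(N^{1+\eps})$ for three classes of polynomial kernels: all cubics when $d\le3$; those that are convex in some coordinates and concave in the others, for any $d$; and those whose Hessian determinant does not change sign, when $d=2$. An arbitrary polynomial kernel takes $O(N^{2d/(d+1)+\eps})$ time. These bounds do not depend on the coefficients. On an $n\times n$ grid we also obtain $O(N^{1+\eps})$ for $K(z)=F(z/n)$, for each fixed $F$ in an open dense set of smooth functions, if $F$ and its derivatives can be evaluated in unit time. The constants come from a compactness argument and are not explicit.
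\end{abstract}

\section{Introduction}
Exact inference in a part-based model is a sequence of distance transforms~\citep{dpm}. The same operation, called the $c$-transform, is the inner loop of grid solvers for optimal transport~\citep{JL}. Let $\Omega=\prod_{i=1}^d\{0,\dots,n_i-1\}$ be a grid of $N$ points, let $I:\Omega\to\R$ be arbitrary, and let $K$ be a \emph{kernel} on the box $\mathcal{B}=\operatorname{conv}(\Omega-\Omega)$. The minimum and maximum distance transforms are
\begin{align}
D(x)&=\min_{p\in\Omega}\ I(p)+K(x-p)\,;\text{ and}\label{eqn:min}\\
D^{\max}(x)&=\max_{p\in\Omega}\ I(p)+K(x-p)\,,\label{eqn:max}
\end{align}
and we want their values at all $x\in\Omega$.

Felzenszwalb and Huttenlocher~\citep{FH} compute Equation~\ref{eqn:min} in $O(N)$ time for $K(z)=\sum_i(\alpha_iz_i^2+\beta_iz_i)$ with $\alpha_i>0$. Sahasrabudhe and Chandra~\citep{SC} treat the opposite sign, so that a model can learn its coefficients with fewer constraints. Lucet's Legendre transform~\citep{Lucet} gives a worst-case linear bound for either sign. These algorithms, like the one in~\citep{JL}, sweep one axis at a time, and so they need a separable kernel.

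On a line, matrix searching handles any convex or concave kernel~\citep{SMAWK}, and a bounded number of inflections can be handled in almost-linear time~\citep{Eppstein}; see also~\citep{GSM} for univariate polynomials. For a non-separable polynomial on an $n\times\dots\times n$ grid, applying this to all pairs of parallel grid lines costs $N^{2-1/d+o(1)}$, which is about $N^{3/2}$ for images and $N^{5/3}$ for volumes. The general machinery of lower envelopes and semialgebraic range searching~\citep{Sharir,AMS} also applies, but it makes no use of the grid and is not known to give almost-linear time here. For unrestricted kernels the problem is $(\min,+)$-convolution, whose exponent was only recently brought slightly below two~\citep{AV}.

We ask how much freedom the kernel can have while the transform stays almost linear. For fixed dimension $d$ and degree $k$, we prove a worst-case bound of $O(N^{1+\eps})$, uniformly over the coefficients, for the following polynomial kernels (Theorem~\ref{thm:poly}):
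\begin{enumerate}
\item every polynomial of degree at most three, when $d\le3$;
\item every polynomial that on $\mathcal{B}$ is convex in one group of coordinates and concave in the rest, for any $d$;
\item every polynomial whose Hessian determinant does not change sign on $\mathcal{B}$, when $d=2$.
\end{enumerate}
We know of no earlier almost-linear bound for any of these three classes. For all other polynomials we obtain the exponent $2d/(d+1)+\eps$. We then turn to a fixed smooth function sampled on finer and finer grids, assuming that it and its derivatives can be evaluated in unit time. In the plane, a \emph{generic} such kernel admits an $O(N^{1+\eps})$ algorithm, however often its curvature changes sign (Corollary~\ref{cor:generic}).

In place of convexity we use the following notion.
\begin{defn}[Monotone set]\label{defn:monotone}
A set $\Gamma$ of pairs $(x,p)$ is $K$-monotone if, for all $(x,p),(x',p')\in\Gamma$,
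\begin{equation}
K(x-p)+K(x'-p')\le K(x-p')+K(x'-p)\,.\label{eqn:monotone}
\end{equation}
The vector $x-p$ is the offset of the pair $(x,p)$.
\end{defn}
The pairs attaining Equation~\ref{eqn:min} form a $K$-monotone set for every $I$. We show that monotone sets can be covered economically by thin products $X\times P$, provided the level sets of $\nabla K$ are not curved. After an affine rescaling, each product is a smaller instance of the same problem.

Several ingredients come from elsewhere. Discarding pairs of boxes by bounds is the dual-tree idea, used for part models by Kokkinos~\citep{Kokkinos}. McCann, Pass and Warren~\citep{MPW}, building on Minty~\citep{Minty}, showed that a monotone set lies locally in a Lipschitz graph where the Hessian is nonsingular, and Pass~\citep{Pass} bounded its dimension in terms of the rank. Our Lemma~\ref{lmm:structure} carries their argument over to families of affine subspaces. We measure covers in the manner of Oberlin's affine dimension~\citep{Oberlin}.

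We first relate the two transforms. We then study monotone sets, describe the algorithm, prove it correct, bound its runtime and give applications. Throughout, an arithmetic operation or comparison on real numbers has unit cost.

\section{Duality between the Two Transforms}\label{sec:duality}
The two transforms are related by
\begin{equation}
\max_p\,\bigl(I(p)+K(x-p)\bigr)=-\min_p\,\bigl(-I(p)-K(x-p)\bigr)\,.
\end{equation}
Negating a convex kernel makes it concave, which is why \citep{FH} and \citep{SC} describe different algorithms. Every class in this paper is closed under $K\mapsto-K$; for convex--concave kernels, the two groups of coordinates trade roles. We therefore treat only Equation~\ref{eqn:min}, and all our bounds hold for Equation~\ref{eqn:max} as well.

\section{Algorithm}
Subproblems may have any dimension $r\le d$, so we first study a polynomial $\kappa$ on $\R^r$. We use the following standard facts~\citep[Chapter~2]{BCR}.
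\begin{enumerate}
\item A set defined from polynomial inequalities by a first-order formula is semialgebraic.
\item A semialgebraic set is a finite union of connected analytic submanifolds. Two points of one connected component are joined in it by a path that is smooth at all but finitely many parameters. Every non-isolated point is the endpoint of an analytic arc in the set.
\item A semialgebraic subset of $\R^r\times\R^m$ with finitely many points above each point of $\R^r$ is a finite union of graphs of smooth maps on submanifolds of $\R^r$. It is therefore a countable union of graphs of Lipschitz maps.
\end{enumerate}

\subsection{Covers by products}
A \emph{difference} of a product $X\times P\subset\R^r\times\R^r$ is a vector in $(X-X)\cup(P-P)$. The algorithm has three \emph{modes}, which allow different rescalings. Each mode assigns \emph{generators} to a difference $u$, and declares certain linear subspaces \emph{admissible}.
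\begin{description}
\item[Free mode.] The generator is $u$ itself. All subspaces are admissible.
\item[Split mode.] The coordinates form two groups, $u=(u_a,u_b)$. The generators are $(u_a,0)$ and $(0,u_b)$. The subspaces $V_a\times V_b$ are admissible.
\item[Isotropic mode.] The generators are $\|u\|_\infty e_1,\dots,\|u\|_\infty e_r$. Only $\{0\}$ is admissible.
\end{description}
An affine subspace is admissible if its direction space is.

\begin{defn}[Spread and negligible sets]
The spread $v(X,P)$ of a bounded product is the supremum of $|\det(u_1,\dots,u_r)|$, where the $u_i$ range over the generators of its differences. A set of pairs is $\tau$-negligible if it can be covered by countably many bounded products with $\sum_iv(X_i,P_i)^\tau$ arbitrarily small.
\end{defn}

A countable union of $\tau$-negligible sets is $\tau$-negligible. Suppose that $X$ and $P$ lie in a fixed bounded set, and that all differences are within distance $\delta$ of an admissible subspace of codimension $c$. Then the generators are within $O(\delta)$ of it, and so
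\begin{equation}
v(X,P)=O(\delta^c)\,.\label{eqn:thin}
\end{equation}

\begin{lmm}\label{lmm:small}
Let $\Gamma$ be a bounded set of pairs.
\begin{enumerate}
\item[(a)] If its offsets lie in an admissible hyperplane, it is $\tau$-negligible for every $\tau>1$.
\item[(b)] In free mode, if its offsets lie in a proper algebraic subset of $\R^r$, it is $\tau$-negligible for every $\tau>2r/(r+1)$.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Cut the range of $x$ into $O(1/\delta)$ slabs of width $\delta$ parallel to the hyperplane. Each confines $p$ to a parallel slab of the same width. By Equation~\ref{eqn:thin} the sum is $O(\delta^{\tau-1})$.

(b) The algebraic set is covered by countably many compact pieces of smooth hypersurfaces. One piece is covered by $O(\delta^{1-r})$ rotated boxes $S$ of size $\delta\times\dots\times\delta\times\delta^2$. For each $S$, cover the range of $x$ by $O(\delta^{-r-1})$ translates $X$ of $S$, and put $P=X-S$. This gives $O(\delta^{-2r})$ products, each of spread $O(\delta^{r+1})$.
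\end{proof}

\subsection{Monotone sets}
\begin{defn}[Flat point]
The fibre of $\kappa$ through $z$ is $\{w:\nabla\kappa(w)=\nabla\kappa(z)\}$. The point $z$ is flat if, in some neighbourhood of $z$, this fibre coincides with an affine subspace $A(z)$, possibly a single point.
\end{defn}
Since $\kappa$ is a polynomial, $\nabla\kappa$ is then constant on the whole of $A(z)$. The next lemma says that when these subspaces have codimension $c$, a monotone set has only $c$ degrees of freedom transverse to them.

\begin{lmm}\label{lmm:structure}
Let $\kappa$ be a non-affine polynomial, and let $\Gamma$ be a bounded $\kappa$-monotone set whose offsets are flat. Then $\Gamma$ is a countable union of sets $\Gamma'$ with the following properties. The subspaces $A(x-p)$, for $(x,p)\in\Gamma'$, have a common codimension $c\ge1$. For $0<\delta<1$, the set $\Gamma'$ is covered by $O(\delta^{-c})$ uniformly bounded products, each of which has all its differences within $\delta$ of the direction space of one of these subspaces.
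\end{lmm}
\begin{proof}
\textbf{Localisation.} Write an affine subspace as $\{w:\Pi w=a\}$, where $\Pi$ is the orthogonal projector onto its normal space. In these coordinates the set $\{(\nabla\kappa(z),A(z)):z\text{ flat}\}$ is semialgebraic. The flat points of one fibre have finitely many components, and $A$ is locally constant on them. So there are finitely many subspaces for each gradient, and the set is a countable union of Lipschitz graphs.

After splitting $\Gamma$ into countably many parts, we may thus assume that every offset $z$ satisfies
\[
A(z)=\{w:\Pi_\theta w=a_\theta\}\,,\qquad\theta=\nabla\kappa(z)\,,
\]
where $\Pi_\theta$ and $a_\theta$ are Lipschitz in $\theta$ and $\Pi_\theta$ has constant rank $c$. We have $c\ge1$ because $\kappa$ is not affine. Every open cover has a countable subcover, so it suffices to treat the part $\Gamma'$ of $\Gamma$ within a small distance $\rho$ of a given pair $(x_0,p_0)\in\Gamma$. The implied constants in the next two steps do not depend on $\rho$.

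\textbf{Two pairs.} To a pair $(x,p)$ attach $z=x-p$, $m=x+p$ and $\theta=\nabla\kappa(z)$. Let $H=\nabla^2\kappa(z_0)$ and $H[y]=y^\top Hy$. For two pairs of $\Gamma'$ put
\[
\zeta=\Pi_\theta(z'-z)\,,\qquad\mu=\Pi_\theta(m'-m)\,,\qquad\Delta=|\zeta|+|\mu|\,.
\]
Since $\zeta=(\Pi_\theta-\Pi_{\theta'})z'-(a_\theta-a_{\theta'})$, we have
\begin{equation}
|\zeta|=O(|\theta'-\theta|)\,.\label{eqn:lip}
\end{equation}
Let $w$ be within $O(\rho)$ of $z_0$, and put $y=\Pi_\theta(w-z)$. The point $w-y$ lies in $A(z)$, where the gradient is $\theta$. Taylor expansion at that point gives
\[
\kappa(w)=\kappa(z)+\theta\cdot(w-z)+\tfrac12H[y]+O(\rho|y|^2)\,,\qquad
\nabla\kappa(w)=\theta+Hy+O(\rho|y|)\,.
\]
Apply the second formula at $z'$. Apply the first at $z'$, $x-p'$ and $x'-p$, where $y$ equals $\zeta$, $(\zeta-\mu)/2$ and $(\zeta+\mu)/2$, and substitute into Equation~\ref{eqn:monotone}. The affine terms cancel, and we obtain
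\begin{equation}
\theta'-\theta=H\zeta+O(\rho|\zeta|)\,,\qquad H[\zeta]\le H[\mu]+O(\rho\Delta^2)\,.\label{eqn:cone}
\end{equation}

\textbf{A parameter in $\R^c$.} Let $W$ be the normal space of $A(z_0)$. The matrix $H$ annihilates $W^\perp$, so $W=W_+\oplus W_0\oplus W_-$ according to the signs of its eigenvalues. We mark the components of a vector by the same subscripts. Equations~\ref{eqn:lip} and~\ref{eqn:cone}, and the estimate $\Pi_\theta-\Pi_{\nabla\kappa(z_0)}=O(\rho)$, give
\begin{align*}
|\zeta|&=O(|\zeta_+|+|\zeta_-|+\rho\Delta)\,,\\
|\zeta_+|+|\mu_-|&=O(|\mu_+|+|\zeta_-|+\sqrt\rho\,\Delta)\,,\\
|\mu|&\le|\mu_+|+|\mu_0|+|\mu_-|+O(\rho\Delta)\,.
\end{align*}
For small $\rho$ it follows that $\Delta=O(|\mu_+|+|\mu_0|+|\zeta_-|)$.

Now attach to each pair the vectors $u=\Pi_\theta(m-x_0-p_0)$ and $\chi=u_++u_0+\theta_-\in W$. We have
\[
u'-u=\mu+(\Pi_{\theta'}-\Pi_\theta)(m'-x_0-p_0)=\mu+O(\rho\Delta)\,,
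\]
and hence $\chi'-\chi=\mu_++\mu_0+H\zeta_-+O(\rho\Delta)$. The three main terms are orthogonal, and $H$ is invertible on $W_-$. For small $\rho$ we conclude that
\[
\Delta=O(|\chi'-\chi|)\,.
\]

\textbf{The cover.} The values of $\chi$ lie in a bounded subset of the $c$-dimensional space $W$. Partition $\Gamma'$ into $O(\delta^{-c})$ classes on each of which $\chi$ varies by at most a small constant times $\delta$. Fix a pair $(x,p)$ in a class. Every other pair of the class has $\Pi_\theta(x'-x)=(\mu+\zeta)/2$ and $\Pi_\theta(p'-p)=(\mu-\zeta)/2$, and both vectors have length at most $\delta/2$. The product of the two projections of the class is therefore as required.
\end{proof}

\begin{cor}\label{cor:negligible}
Let $\kappa$ be a non-affine polynomial and $\Gamma$ a bounded $\kappa$-monotone set. Suppose that, outside finitely many admissible hyperplanes, every offset $z$ is flat with $A(z)$ admissible. Then $\Gamma$ is $\tau$-negligible for every $\tau>1$.
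\end{cor}
\begin{proof}
Lemma~\ref{lmm:small}(a) handles the hyperplanes. By Equation~\ref{eqn:thin}, each set $\Gamma'$ of Lemma~\ref{lmm:structure} has a cover with sum $O(\delta^{c(\tau-1)})$.
\end{proof}

\subsection{Flat points}
In this subsection $\kappa$ is a non-affine polynomial on $\R^r$. The first lemma is classical~\citep{HN}.

\begin{lmm}\label{lmm:generic}
All points outside a proper algebraic subset are flat.
\end{lmm}
\begin{proof}
Outside such a set the Hessian $H$ has its maximal rank. By the constant rank theorem, $\nabla\kappa$ maps a small neighbourhood onto a manifold $\Theta$, and its fibres there are connected manifolds. Along the fibre over $\theta$ the tangent space is $\ker H=(\operatorname{im}H)^\perp=(T_\theta\Theta)^\perp$, which is constant.
\end{proof}

\begin{lmm}\label{lmm:cubic}
If $r\le3$ and $\deg\kappa\le3$, the non-flat points lie in finitely many hyperplanes.
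\end{lmm}
\begin{proof}
Let $z$ be non-flat, and subtract from $\kappa$ its tangent plane at $z$. Let $\Sigma$ be the component of $z$ in its fibre. Both $\kappa$ and $\nabla\kappa$ vanish on $\Sigma$. On the line through two points of $\Sigma$, the polynomial $\kappa$ has two double roots and degree at most three. So $\kappa$ vanishes on every secant of $\Sigma$.

If $\Sigma$ lay in a line, it would be a point or the whole line, and $z$ would be flat. Hence $\Sigma$ is not collinear. Take an analytic arc $\gamma\subset\Sigma$ ending at $z$. There are three possibilities.
\begin{enumerate}
\item \textbf{The arc is straight.} The secants joining it to a point of $\Sigma$ off its line fill an open part of a plane through $z$.
\item \textbf{The arc is planar but not straight.} Its own secants fill an open part of its plane.
\item \textbf{The arc is not planar.} Then $\det(\gamma',\gamma'',\gamma''')\ne0$ at some parameter $s$. At $t=s+h$, the map $(s,t,\lambda)\mapsto(1-\lambda)\gamma(s)+\lambda\gamma(t)$ has Jacobian
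\[
-\tfrac1{12}\lambda(1-\lambda)h^4\det(\gamma',\gamma'',\gamma''')+O(h^5)\,.
\]
So the secants fill an open part of $\R^3$ and $\kappa=0$, which is impossible.
\end{enumerate}
Thus every non-flat point lies in a plane on which the original $\kappa$ is affine. For $r\le2$ there is no such plane. For $r=3$ we are done if there are finitely many.

Suppose there are infinitely many. The top-degree part of $\kappa$ vanishes on their direction spaces, so it has a linear factor for each direction, and there are at most three directions. In suitable coordinates, infinitely many of the planes therefore have the form $z_1=\text{const}$. It follows that $\kappa=f(z_1)z_2+g(z_1)z_3+h(z_1)$. A fibre is given by
\[
f(z_1)=\theta_2\,,\qquad g(z_1)=\theta_3\,,\qquad f'(z_1)z_2+g'(z_1)z_3+h'(z_1)=\theta_1\,.
\]
If $f$ and $g$ are both constant then $h'$ is not, so in every case $z_1$ takes finitely many values on the fibre. For each value the equations are affine. Hence all points are flat.
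\end{proof}

\begin{lmm}\label{lmm:saddle}
Suppose that $\kappa(a,b)$ is convex in $a$ and concave in $b$ on an open convex product $O=O_a\times O_b$. Then every $z\in O$ is flat, and $A(z)$ is admissible in split mode.
\end{lmm}
\begin{proof}
The points of $O$ with gradient $\theta$ are the saddle points of $\kappa(z)-\theta\cdot z$ on $O$. These form a product of two convex sets~\citep[Lemma~36.2]{Rockafellar}. The polynomial map $\nabla\kappa$ equals $\theta$ on the affine hull $A_a\times A_b$ of this product. So the fibre and the hull coincide in $O$.
\end{proof}

\begin{lmm}\label{lmm:plane}
Let $r=2$, and suppose that $\det\nabla^2\kappa$ is nonnegative throughout an open set $O$, or nonpositive throughout $O$. Then all but finitely many points of $O$ are flat.
\end{lmm}
\begin{proof}
A fibre is a finite union of points and analytic arcs. Suppose that an arc inside $O$ is not straight. Subtract the common tangent plane along it, and let $j\ge2$ be the order to which $\kappa$ then vanishes at a general point of the arc. Choose orthonormal coordinates at such a point, with nonzero curvature, so that
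\[
\kappa=(z_2-\gamma(z_1))^j\,u(z)\,,\qquad\gamma(0)=\gamma'(0)=0\,,\quad\gamma''(0)\ne0\,,\quad u(0)\ne0\,,
\]
with $u$ analytic. At the point $(0,y)$ we have
\[
\kappa_{11}=-j\gamma''(0)u(0)y^{j-1}+O(y^j)\,,\quad\kappa_{22}=j(j-1)u(0)y^{j-2}+O(y^{j-1})\,,\quad\kappa_{12}=O(y^{j-1})\,.
\]
The determinant is a nonzero multiple of $y^{2j-3}$ plus $O(y^{2j-2})$. It changes sign, which is a contradiction.

Inside $O$, each fibre is therefore a finite union of points and lines. A non-flat point lies on two of these lines, so the Hessian is zero there. The zero set of the Hessian has finitely many components, and $\nabla\kappa$ is constant on each. Hence only finitely many fibres contain non-flat points of $O$, and each contains finitely many.
\end{proof}

\subsection{Algorithm}
A \emph{task} consists of a kernel $K$, finite nonempty sets $X,P\subset\Z^d$, and values $I$ on $P$. It asks for a minimiser of $I(p)+K(x-p)$ over $P$, for each $x\in X$. The parameters of the algorithm are a mode, an exponent $\tau>1$, a degree $k$, a constant $L$ and an integer resolution $R$. It keeps the following data for each task.
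\begin{enumerate}
\item \textbf{A frame.} Pick $x_0\in X$ and $p_0\in P$, and list the generators of the vectors in $(X-x_0)\cup(P-p_0)$. Choose $b_1,\dots,b_r$ from the list, each as far as possible from the span of the previous ones, until they span the list. They are the columns of an integer matrix $B$, and $r$ is the \emph{rank} of the task.
\item \textbf{Rescaled points.} Write $x=x_0+B\xi$ and $p=p_0+B\pi$. This gives sets $\hat X,\hat P\subset\R^r$.
\item \textbf{A rescaled kernel.} Let $f(\zeta)=K(x_0-p_0+B\zeta)$. Let $s$ be the largest absolute value of its Taylor coefficients at $0$ of degrees $2,\dots,k$, with $s=0$ if there are none. If $s>0$, put
\[
\kappa(\zeta)=\frac{f(\zeta)-f(0)-\nabla f(0)\cdot\zeta}{s}\,,\qquad J(\pi)=\frac{I(p)-\nabla f(0)\cdot\pi}{s}\,.
\]
\end{enumerate}

By the greedy choice, every listed generator has Gram--Schmidt coefficients of absolute value at most $1$ with respect to $b_1,\dots,b_r$. Its coordinates $c_i$ in this basis thus satisfy $|c_i|\le1+\sum_{j>i}|c_j|$, and so $|c_i|\le2^{r-i}$. In all modes, $\hat X$ and $\hat P$ therefore lie in the cube $\cube=[-2^d,2^d]^r$. In split mode each $b_i$ lies in one factor, which splits the coordinates of $\R^r$ as well. In isotropic mode $B$ is a multiple of the identity, unless $r=0$. So rescaling takes generators to generators.

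We call a task \emph{$L$-regular} if either $f$ is affine, or $s>0$ and $\kappa$ is $L$-Lipschitz on $2\cube$ in the maximum norm. If $K$ is a polynomial of degree at most $k$, every task is $L$-regular for some $L=L(d,k)$, because the coefficients of $\kappa$ are at most $1$ in absolute value.

Algorithm~\ref{alg:dt} gives the pseudo-code. In it, $c_Q$ is the centre of a box $Q$. For a group $G$ of pairs of boxes, $X_G$ is the union of the first boxes and $P_G$ the union of the second boxes. Line~\ref{alg:group} has only finitely many possible inputs, so it is a table lookup.

\begin{algorithm}[ht]
\caption{Function distanceTransform$(X,P)$}\label{alg:dt}
\begin{algorithmic}[1]
\State Compute $B$, $\hat X$, $\hat P$ and $s$
\If{$s=0$}
\State \Return a minimiser of $I(p)-\nabla f(0)\cdot\pi$, for all $x\in X$\label{alg:base}
\EndIf
\State Partition $\cube$ into cubical boxes of side $1/R$
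\For{all boxes $Q$ meeting $\hat X$ and $Q'$ meeting $\hat P$}
\State $M[Q,Q']\gets\kappa(c_Q-c_{Q'})+\min\{J(\pi):\pi\in\hat P\cap Q'\}$
\EndFor
\State Keep the pairs $(Q,Q')$ with $M[Q,Q']\le\min_{Q''}M[Q,Q'']+2L/R$\label{alg:keep}
\State Partition the kept pairs into groups $G$, minimising $\sum_Gv(X_G,P_G)^\tau$\label{alg:group}
\For{each group $G$}
\State Recurse on the points of $X$ that map into $X_G$ and the points of $P$ that map into $P_G$
\EndFor
\State \Return for each $x$, the best of the points returned for it
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:correct}
If Algorithm~\ref{alg:dt} halts and all the tasks it meets are $L$-regular, then it returns an exact minimiser for every $x\in X$.
\end{thm}
\begin{proof}
We use induction on the depth of the recursion.

\textbf{Base case.} If $s=0$ then $f$ is affine. So $I(p)+K(x-p)$ differs from the quantity in line~\ref{alg:base} by a function of $x$ alone.

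\textbf{Inductive step.} For fixed $x$, the minimisers are those of $J(\pi)+\kappa(\xi-\pi)$. Let $\xi\in Q$, and let $\pi\in Q'$ be any minimiser. Let $\pi''$ minimise $J$ in another box $Q''$. Then
\[
M[Q,Q']-L/R\le J(\pi)+\kappa(\xi-\pi)\le J(\pi'')+\kappa(\xi-\pi'')\le M[Q,Q'']+L/R\,.
\]
Hence $(Q,Q')$ is kept, and some recursive call receives both $x$ and this minimiser.
\end{proof}

\subsection{Runtime complexity analysis}
The \emph{weight} $\omega$ of a task is the number of integer points in $B[0,1)^r$. It equals the index of $B\Z^r$ in the lattice of integer points of $B\R^r$. A set $B[-C,C]^r$ with constant $C$ has $O(\omega)$ integer points, so $|X|+|P|=O(\omega)$. If $X,P\subset\Omega$, then $B[0,1)^r\subset d\mathcal{B}$ and $\omega=O(N)$. In isotropic mode this needs $n_1=\dots=n_d$, the only case in which we use that mode.

The next lemma turns a qualitative statement about limits into a time bound.

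\begin{lmm}\label{lmm:runtime}
Fix a mode and $\tau>1$. For all large $j$, let $\tasks_j$ be a family of $L$-regular tasks that is closed under shrinking $X$ and $P$. Consider sequences of tasks with $s>0$, taken from $\tasks_j$ for infinitely many $j$, with a common rank and splitting. Suppose that every such sequence has a subsequence along which
\begin{enumerate}
\item[(i)] the rescaled kernels $\kappa_j$ converge uniformly on $2\cube$ to a function $\kappa$; and
\item[(ii)] every $\kappa$-monotone subset of $\cube\times\cube$ whose offsets are limits of points of $\hat X_j-\hat P_j$ is $\tau$-negligible.
\end{enumerate}
Then for every sufficiently large constant $R$, Algorithm~\ref{alg:dt} solves each task of $\tasks_R$ in time $O(\omega^\tau)$.
\end{lmm}
\begin{proof}
\textbf{One step.} We claim that for all large $R$, the sum in line~\ref{alg:group} is below $1/2$ for every task of $\tasks_R$. Otherwise, for infinitely many $j$, some task of $\tasks_j$ has sum at least $1/2$ at resolution $j$. Let $\Gamma_j$ be the set of pairs of centres that it keeps. Pass to a subsequence with a common rank and splitting, along which $\Gamma_j$ converges in the Hausdorff metric to a compact set $\Gamma$. Pass to a further subsequence satisfying (i) and (ii).

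Take two kept pairs $(Q_1,Q_1')$ and $(Q_2,Q_2')$. Line~\ref{alg:keep} gives
\[
M[Q_1,Q_1']+M[Q_2,Q_2']\le M[Q_1,Q_2']+M[Q_2,Q_1']+4L/j\,.
\]
The terms involving $J$ cancel, so $\Gamma_j$ satisfies Equation~\ref{eqn:monotone} for $\kappa_j$ up to an error $4L/j$. Thus $\Gamma$ is $\kappa$-monotone. Its offsets are limits of points of $\hat X_j-\hat P_j$, so it is $\tau$-negligible.

Cover $\Gamma$ by products with sum below $1/4$. The spread changes continuously when the factors are replaced by their open neighbourhoods, so we can make the products open and keep the sum below $1/2$. By the Lebesgue number lemma, for large $j$ every kept $Q\times Q'$ lies inside one of these products. Grouping the kept pairs accordingly gives a sum below $1/2$, a contradiction.

\textbf{The recursion.} Fix such an $R$. A task of weight $\omega$ does $O(\omega)$ work of its own and has $O(1)$ children. The frame of the child for $G$ is $BC$, where the columns of $C$ are generators of differences of $X_G\times P_G$. The entries of $C$ are bounded, so each child has weight $O(\omega)$. A child of the same rank has weight $\omega|\det C|\le\omega\,v(X_G,P_G)$. The weights $\omega_i$ of these children therefore satisfy $\sum_i\omega_i^\tau\le\omega^\tau/2$.

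We use induction on the rank, and then on the positive integer $\omega$. Rank zero takes constant time. In higher rank, the task's own work and its children of lower rank cost at most $A\omega^\tau$ for some constant $A$. The total is then at most $A\omega^\tau+2A\sum_i\omega_i^\tau\le2A\omega^\tau$. In particular the algorithm halts, and Theorem~\ref{thm:correct} applies.
\end{proof}

\begin{thm}\label{thm:poly}
Fix $d$, $k$ and $\eps>0$. Let $K$ be a real polynomial of degree at most $k$, and let $I$ be arbitrary. Both distance transforms, with their optimisers, can be computed exactly and deterministically in time $O(N^{1+\eps})$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d\le3$ and $k\le3$;
\item[(b)] the coordinates split as $z=(a,b)$, either group possibly empty, and on $\mathcal{B}$ the kernel is convex in $a$ for each $b$ and concave in $b$ for each $a$;
\item[(c)] $d=2$, and $\det\nabla^2K$ is nonnegative on $\mathcal{B}$ or nonpositive on $\mathcal{B}$.
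\end{enumerate}
For every $K$ they can be computed in time $O(N^{2d/(d+1)+\eps})$. The constants depend only on $d$, $k$ and $\eps$.
\end{thm}
\begin{proof}
Use split mode in case (b) and free mode otherwise. Let every $\tasks_j$ consist of all tasks with $X,P\subset\Omega$, over all grids and kernels of the case at hand. In any sequence of tasks, $\kappa_j$ is a polynomial of degree at most $k$ with no affine part, and its largest coefficient has absolute value $1$. So a subsequence converges to a non-affine polynomial $\kappa$, which gives (i) of Lemma~\ref{lmm:runtime}. We check (ii).

For arbitrary $K$, take $\tau=2d/(d+1)+\eps$. Corollary~\ref{cor:negligible} handles the pairs with flat offsets, and Lemmas~\ref{lmm:generic} and~\ref{lmm:small}(b) handle the rest.

In the three special cases take $\tau=1+\eps$. Case (a) follows from Lemma~\ref{lmm:cubic} and Corollary~\ref{cor:negligible}.

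For (b) and (c), let $Z_j=\{\zeta:x_0-p_0+B\zeta\in\mathcal{B}\}$ for the $j$-th task. This set contains $\hat X_j-\hat P_j$, and in particular $0$. It is defined by at most $2d$ inequalities $\nu\cdot\zeta\le\beta$ with $|\nu|=1$ and $\beta\ge0$. In split mode each $\nu$ lies in one factor. Pass to a subsequence along which their number is constant, each $\nu$ converges and each $\beta$ converges in $[0,\infty]$. Let $O$ be the open set where all the limiting inequalities are strict. Each offset in (ii) lies in $O$ or in one of at most $2d$ admissible hyperplanes.

Every point of $O$ is interior to $Z_j$ for large $j$. In case (b), $\kappa$ is therefore convex--concave on the product $O$, and Lemma~\ref{lmm:saddle} applies. In case (c) with $r=2$, we may assume that the sign is the same for all $j$. Then $\det\nabla^2\kappa$ has that weak sign on $O$, and Lemma~\ref{lmm:plane} applies. If $r=1$, all fibres are finite and all points are flat. In each case Corollary~\ref{cor:negligible} gives (ii).

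Finally, the task $X=P=\Omega$ has weight $O(N)$, and Section~\ref{sec:duality} gives the maximum transform.
\end{proof}

Two examples show the role of the degree. First, take $K=(z_2-z_1^2)^2$ and $I=0$ on an $n\times n^2$ grid. There are $\Theta(N^{4/3})$ pairs of cost zero, and each reaches some leaf of the recursion. In a leaf the cost is a function of $x$ plus a function of $p$, so its zero pairs form a product. Two distinct translates of a parabola meet at most once, so this product has at most $|X|+|P|$ elements. Our algorithm thus needs $\Omega(N^{4/3})$ time on this quartic. This is not a lower bound for other algorithms.

Second, take $K=2nz_2^2+z_1z_2+\eta\,g(z_1)$ and $I=\eta I_0$ on an $n\times n$ grid, where the polynomial $g$ interpolates arbitrary values. For small $\eta>0$ the Hessian determinant is negative on $\mathcal{B}$, and all minimisers have $z_2=0$. The transform then consists of $n$ one-dimensional transforms with the arbitrary kernel $g$. A general $(\min,+)$-convolution of length $n^2$ splits into $O(n)$ such batches. Removing the degree bound from (c) would therefore bring its exponent down to $3/2$.

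\subsection{Smooth kernels}
Now fix a $C^\infty$ function $F:\R^d\to\R$, and let $\Omega=\{0,\dots,n-1\}^d$ and $K(z)=F(z/n)$. We use two of the standard degeneracies of a gradient map (see~\citep{BGM}), in the following restricted forms.

\begin{defn}[Folds and cusps]\label{defn:fold}
A point is a fold of $F$ if the Hessian there is semidefinite with a one-dimensional kernel, and the third derivative along that kernel is nonzero. For $d=2$, a point is a cusp if, in affine coordinates $(t,y)$ centred there, $F$ is an affine function plus a nonzero multiple of
\[
y^2+2yt^2+\lambda t^4+O\bigl(|t|^5+|y||t|^3+y^2|t|+|y|^3\bigr)\,,\qquad\lambda\notin\{0,1\}\,.
\]
\end{defn}

\begin{thm}\label{thm:smooth}
Suppose that $F$ and its derivatives up to order four can be evaluated in unit time. Both transforms can be computed exactly, for every $I$, within the following bounds, whose constants depend on $F$ and $\eps$.
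\begin{enumerate}
\item[(a)] $O(N^{1+\eps})$, if every point of $[-1,1]^d$ with a singular Hessian is a fold or a cusp.
\item[(b)] $O(N^{1+q/d+\eps})$, if the Hessian has corank at most $q<d$ throughout $[-1,1]^d$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $k=4$ and fix $z_*\in[-1,1]^d$. Let $\tasks_j$ consist of the tasks, for all $n$, with $(X-P)/n$ within distance $1/j$ of $z_*$. It suffices to verify the hypotheses of Lemma~\ref{lmm:runtime} for each $z_*$. Indeed, finitely many of the resulting neighbourhoods cover $[-1,1]^d$. We can then cut $\Omega$ into $O(1)$ blocks so that each pair of blocks is a task in one of these neighbourhoods.

Use free mode at the folds and cusps of part (a), and isotropic mode otherwise. For a task of positive rank write $f(\zeta)=F(z+C\zeta)$, where $C=B/n$. Both $\rho=\|C\|$ and $|z-z_*|$ are $O(1/j)$. In isotropic mode $\nabla^2F(z_*)\ne0$, so $s=\Omega(\rho^2)$ for large $j$. At a fold, every direction has a nonzero derivative of order two or three, and by compactness this holds uniformly near $z_*$. Applying it to the longest column of $C$ gives $s=\Omega(\rho^3)$. At a cusp we likewise get $s=\Omega(\rho^4)$, since $\lambda\neq0$.

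The remainder of $f$ after degree four is $O(\rho^5)$ in $C^2$ on bounded sets. So $\kappa$ is within $O(\rho)$ of a normalised polynomial, and for large $j$ the tasks are $L$-regular with a common $L$. Moreover, every sequence $\kappa_j$ has a subsequence converging in $C^2$ on bounded sets to a non-affine polynomial, which we again call $\kappa$. It remains to check (ii). We pass to subsequences freely.

\begin{description}
\item[Case 1: isotropic mode.] Here $\kappa$ is a multiple of the quadratic form of $\nabla^2F(z_*)$. Let $q_*$ be its corank. All points are flat, with $\dim A(z)=q_*$. Each of the $O(\delta^{q_*-d})$ products in Lemma~\ref{lmm:structure} splits into $O(\delta^{-2q_*})$ products of diameter $\delta$, which have spread $O(\delta^d)$. So monotone sets are $\tau$-negligible for $\tau>1+q_*/d$. This proves (b), and settles the nonsingular points in (a).

\item[Case 2: a fold.] The quartic part of $\kappa_j$ tends to zero. If $s_j/\rho_j^3\to\infty$, so does the cubic part. Otherwise $C_j^\top\nabla^2F(z_j)C_j=O(\rho_j^3)$, and the limit $C$ of $C_j/\rho_j$ satisfies $C^\top\nabla^2F(z_*)C=0$. Since the Hessian is semidefinite, the range of $C$ is its kernel line, and the cubic part of $\kappa$ is the cube of a linear form. In both cases
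\[
\kappa(\zeta)=\tfrac12\zeta^\top S\zeta+\tfrac13t^3\,,\qquad t=\ell\cdot\zeta\,,
\]
with $S$ symmetric and possibly $\ell=0$. A fibre has the equation $S\zeta+t^2\ell=\theta$. For three of its points, evaluating $(\zeta-\zeta')^\top S(\zeta-\zeta'')$ in two ways gives $(t-t')(t-t'')(t'-t'')=0$. So $t$ takes at most two values on a fibre, and for each of them the equation is affine. All points are flat, and Corollary~\ref{cor:negligible} applies.

This argument is unchanged if the $j$-th task uses a function $F_j$, where $F_j\to F$ in $C^5$ near the fold.

\item[Case 3: a cusp.] Use the coordinates of Definition~\ref{defn:fold} and drop the affine part of $F$. Flatness is unaffected by a nonzero factor, so we take that factor to be $1$. Put $E_\sigma=\operatorname{diag}(\sigma,\sigma^2)$. Choose $\sigma_j\to0$ so that the largest entry of $E_{\sigma_j}^{-1}(z_j,C_j)$ has absolute value $1$, and let $(\hat z,\hat C)\ne0$ be the limit of these matrices. The functions $F_j=\sigma_j^{-4}F\circ E_{\sigma_j}$ converge with all derivatives, on bounded sets, to
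\[
F_0=y^2+2yt^2+\lambda t^4\,,
\]
and $\kappa_j$ is the normalisation of $F_j(E_{\sigma_j}^{-1}(z_j+C_j\zeta))$.

Suppose first that $\hat C\ne0$. Since $\lambda\ne0$, the function $F_0$ is affine on no line. Hence $\kappa$ is a multiple of $F_0(\hat z+\hat C\zeta)$ plus an affine function. If $\hat C$ has rank one, its fibres are finite unions of parallel hyperplanes. If $\hat C$ has rank two, its fibres are finite, because $\nabla F_0=\theta$ forces $y=\theta_2/2-t^2$ and $4(\lambda-1)t^3+2\theta_2t=\theta_1$. Either way all points are flat.

Suppose now that $\hat C=0$, so that $\hat z\ne0$. If $\nabla^2F_0(\hat z)$ is nonsingular, then either $r=1$ and all points are flat, or $\det\nabla^2\kappa$ has one weak sign on $\R^2$ and Lemma~\ref{lmm:plane} applies. If it is singular, write $\hat z=(t,y)$. The kernel is spanned by $(1,-2t)$, and the third derivative along this vector is $24(\lambda-1)t$. Here $t\neq0$, since the Hessian determinant at $(0,y)$ is $8y$. So $\hat z$ is a fold of $F_0$, and Case~2 applies to the functions $F_j$.

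In all of these situations Corollary~\ref{cor:negligible} gives (ii).\qedhere
\end{description}
\end{proof}

\begin{cor}\label{cor:generic}
Assume unit-time evaluation as in Theorem~\ref{thm:smooth}. For each fixed $F$ in an open dense subset of $C^\infty(\R^2)$, both transforms can be computed in time $O(N^{1+\eps})$. For $d\ge3$, the bound $O(N^{1+\sqrt{2/d}})$ holds for each fixed $F$ in an open dense subset of $C^\infty(\R^d)$.
\end{cor}
\begin{proof}
Given a closed semialgebraic set of jets of codimension greater than $d$, the functions whose jets avoid it on $[-1,1]^d$ are open and dense. This is a consequence of Thom's transversality theorem~\citep[Chapter~II]{GG}.

Let $d=2$. A zero Hessian imposes three conditions. At a point where the Hessian has rank one, choose coordinates in which the quadratic part is $a_2y^2$. Let $a_3$, $a_4$ and $b$ be the coefficients of $t^3$, $t^4$ and $yt^2$. If $a_3\ne0$, the point is a fold. If $a_3=0$ and $a_4b(4a_2a_4-b^2)\ne0$, rescaling $y$ shows that it is a cusp with $\lambda=4a_2a_4/b^2$. The remaining jets satisfy three independent equations, including $\det\nabla^2F=0$. So the excluded jets form a closed set of codimension three, and Theorem~\ref{thm:smooth}(a) applies.

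For $d\ge3$, the symmetric matrices of corank at least $q$ have codimension $q(q+1)/2$. The largest corank of a generic $F$ thus satisfies $q(q+1)\le2d$, so $q<\sqrt{2d}<d$. Apply Theorem~\ref{thm:smooth}(b) with $\eps$ small.
\end{proof}

\section{Applications}
A tree-structured model with $m$ parts is optimised by $m-1$ distance transforms. On images and volumes, Theorem~\ref{thm:poly}(a) therefore gives exact inference in $O(mN^{1+\eps})$ time when each deformation cost is an arbitrary cubic. Such a cost can describe correlated and skewed displacements, and none of its coefficients has to be constrained during learning. The minimum of a bounded number of such costs, for instance a truncated cost, is handled by taking the minimum of their transforms.

Theorem~\ref{thm:smooth}(a) covers the usual non-convex robust penalties~\citep{BR} in every fixed dimension. Let $F(z)=\phi(|Az|)$ for a fixed invertible matrix $A$, where $\phi(t)$ is $\log(1+t^2)$, $t^2/(1+t^2)$ or $1-e^{-t^2}$. In the coordinates $Az$, the Hessian has the radial eigenvalue $\phi''(t)$ and the tangential eigenvalue $\phi'(t)/t>0$. In each case $\phi''$ has a single positive zero, which is simple, so all singular points are folds. The constant in the time bound depends on $A$, that is, on the shape of the penalty and its width relative to the grid.

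The back-and-forth method for optimal transport restricts to separable costs in order to compute $c$-transforms quickly~\citep[Section~4.1]{JL}. Theorems~\ref{thm:poly} and~\ref{thm:smooth} perform that step exactly, in almost-linear time, for the non-separable costs described above.

\section{Conclusion}
For fixed dimension and degree, distance transforms take almost-linear time for cubics in up to three variables, for convex--concave polynomials, and for planar polynomials whose Hessian determinant keeps its sign. The same holds for a fixed generic smooth kernel in the plane, given access to its derivatives. What the analysis uses is that the gradient of the kernel, and of the limits of its rescalings, has essentially no curved level sets.

The results are asymptotic: the resolution $R$ comes from compactness, and we have no explicit bound on it. We have not settled cubics in four or more variables, or convex--concave kernels given as arbitrary tables.

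\end{document}
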